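# Learning in Real-Time Search: A Short Proof of Completeness and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The LRTS algorithm of Bulitko and Lee (2006) combines deep lookahead, heuristic weighting and backtracking. Their main theorem says that, for all settings of its three parameters, the agent reaches a goal on every trial and converges after finitely many trials. The original proof maintains admissibility by induction and relies on a uniform lower bound on the size of an update. We give a short proof that needs neither. Among the states updated infinitely often, we consider the least limiting heuristic value. One choice of state shows that this number is finite, and a second shows that it cannot be. The argument allows arbitrary positive real costs, any positive weight and any initial heuristic. We also derive the two bounds on solution cost, and give a counterexample to a separate claim about convergence in one trial.

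## 1. Motivation

Consider a delivery robot that crosses the same warehouse many times a day. At each junction it looks a few moves ahead, revises its estimate of the remaining distance, and then advances or retreats. Its owner will ask two questions:

1. Does every trip end at the destination?
2. Does the robot eventually stop revising its estimates and settle on one route?

Bulitko and Lee (2006, Theorems 7.5 and 7.6) answer both affirmatively for LRTS, which includes LRTA\*, weighted LRTA\*, SLA\* and $\gamma$-Trap as special cases. We call this pair of statements their main theorem. Both follow quickly once we know that the number of heuristic updates is finite. That is the substantial part of the proof, and it is the part we simplify.

Section 2 reviews earlier proofs and compares them with ours. Sections 3 and 4 define the problem and the algorithm, and Section 5 states the results. Appendix A checks our pseudocode against the original. The proofs are in Appendix B and invoke no earlier result on heuristic search.

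## 2. Convergence Proofs and Related Work

The classical completeness argument is due to Korf (1990); Veerapaneni, Saleem, Li, and Likhachev (2025) give a recent account. An agent that never reaches a goal circulates in a set of states whose values keep growing, until a greedy move takes it out of the set. This argument does not require admissibility. However, it concerns a single trial and depends on how the agent moves. Thomas and Ruml (2026) study how assumptions on learning and on movement can be traded against each other in proving completeness. For backtracking agents, Bulitko and Bulitko (2009) state a general first-trial completeness theorem, without proof, for costs that are multiples of a common unit.

Convergence over repeated trials is usually approached through admissibility (e.g., Korf, 1990; Hernández & Baier, 2012). For LRTS, the argument of Bulitko and Lee (2006) has three parts:

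1. An induction over iterations shows that the heuristic stays admissible. It compares the update with a cheapest path, which must cross each lookahead level.
2. Each update is at least some fixed positive amount, so there are finitely many updates.
3. After the last update, heuristic values decrease along the agent's route.

Part 2 is asserted there without proof, and it needs one. With the grid costs $1$ and $\sqrt2$, for instance, two sums of costs can differ by an arbitrarily small positive amount. It can be supplied by a second induction, which expresses each stored value as an initial value plus a weighted walk cost, followed by a count of the walks of bounded cost. This device is familiar from label-correcting shortest-path algorithms.

We keep part 3 and replace parts 1 and 2 by two extremal choices of a state. No invariant is maintained, no increment is estimated and no walks are counted. The new argument treats all trials at once and never refers to the agent's moves, so backtracking needs no separate treatment.

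The ingredients have precedents. Barto, Bradtke, and Singh (1995) reason about the states updated infinitely often in their analysis of real-time dynamic programming. Looking at the way out of such a set goes back to Korf's proof. That a least value cannot be derived from a larger one is the principle behind the algorithm of Dijkstra (1959). Our contribution is to combine these into a direct proof that LRTS stops learning.

## 3. Problem Formulation

We use the setting of Bulitko and Lee (2006).

**Definition 3.1** A *search space* has a finite set $S$ of states, a start state $s_0$, a set $S_g$ of goals, and finitely many deterministic actions with positive real costs. Each action can be reversed, possibly at a different cost, and some goal can be reached from $s_0$. We discard the states unreachable from $s_0$, so that every state can reach every other.

**Definition 3.2** Let $\operatorname{dist}(s,x)$ be the least cost of a path from $s$ to $x$, and let $\|s,x\|$ be the least number of actions in such a path. *Level* $k$ of $s$ is $S(s,k)=\{x : \|s,x\|=k\}$. Put

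$$h^*(s)=\min_{g\in S_g}\operatorname{dist}(s,g),\qquad n(s)=\min_{g\in S_g}\|s,g\|.$$

A *heuristic* is a function $h:S\to\mathbb R$ that vanishes on $S_g$. It is *admissible* if $h\le h^*$.

**Definition 3.3** A *trial* starts at $s_0$ and lasts until the agent's current state is a goal. The first trial begins with a given heuristic $h_0$, and each later trial inherits the heuristic left by its predecessor. An *update* is a strict increase of a heuristic value. The *final trial* is the first trial without updates.

## 4. LRTS: The Algorithm

The parameters are a lookahead depth $d\ge1$, a weight $\gamma>0$ and a learning quota $T\in[0,\infty]$. An agent in state $s$ scores a state $x$ by

$$f_s(x)=\gamma\operatorname{dist}(s,x)+h(x),$$

where $h$ is the current heuristic.

---

**LRTS**$(d,\gamma,T)$

1. Set $s\leftarrow s_0$ and $u\leftarrow0$, and empty the stack.
2. While $s\notin S_g$, repeat lines 3–6.
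3. Compute $h'\leftarrow\displaystyle\max_{1\le k\le\min\{d,n(s)\}}\ \min_{x\in S(s,k)}f_s(x)$.
4. Choose $y$ to minimize $f_s$ over $S(s,d)$ if $n(s)>d$, and otherwise over the union of the levels $k\le d$ that contain a goal.
5. Set $\ell\leftarrow\max\{0,h'-h(s)\}$ and $h(s)\leftarrow h(s)+\ell$.
6. If $u+\ell\le T$, *advance*: push $s$, set $s\leftarrow y$, and add $\ell$ to $u$. Otherwise *backtrack*: pop the stack into $s$, or stay in place if it is empty.

---

Figure 1: One trial of LRTS. An advance costs $\operatorname{dist}(s,y)$.

The set searched in line 4 contains level $\min\{d,n(s)\}$, so $f_s(y)\le h'$. Since $y\ne s$, after line 5 we have

$$h(s)\ \ge\ \gamma\operatorname{dist}(s,y)+h(y)\ >\ h(y). \tag{4.1}$$

Line 6 keeps $u\le T$, so an iteration without an update always advances.

*Fixed* and *systematic* tie-breaking use orderings that stay the same throughout a run. We need only the consequence that $s$ and $h$ determine $y$.

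## 5. Theoretical Results

All proofs are in Appendix B. The first theorem contains Theorems 7.5 and 7.6 of Bulitko and Lee (2006), which assume in addition that $\gamma\le1$ and that $h_0$ is admissible.

**Theorem 5.1 (Completeness and convergence)** Let $d\ge1$, $\gamma>0$ and $T\in[0,\infty]$, and let $h_0$ be any heuristic. However ties are broken, LRTS reaches a goal on every trial and makes only finitely many updates over all trials. In particular, a final trial exists. With fixed or systematic tie-breaking, all later trials are identical to it.

Admissibility matters for the quality of the solution. The next theorem recovers their Theorems 7.7 and B.1. Its second part uses their *pruning* rule: when the agent advances to a state already on the stack, that entry and all later entries are removed. The *route* is the stack followed by the current state. Its cost is the sum of the distances between consecutive entries.

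**Theorem 5.2 (Suboptimality)** Suppose also that $\gamma\le1$ and that $h_0$ is admissible.

(a) The final trial costs at most $h^*(s_0)/\gamma$.

(b) With pruning, every trial ends with a route of cost at most $(h^*(s_0)+T)/\gamma$.

Bulitko and Lee separately claim that, when $T=0$, all learning takes place on the first trial (their Theorem 7.8). This does not hold for all the stated parameters. Their main theorem does not depend on it.

**Proposition 5.3 (Learning on the second trial)** There is a six-state search space with an admissible $h_0$ on which LRTS$(2,\tfrac12,0)$ makes an update during the second trial, however ties are broken.

## 6. Summary and Future Research

LRTS stops learning for two reasons. A value is bounded in terms of the values along a path to a goal, and every learned value exceeds the value it was derived from by a weighted distance. Applied to the states updated infinitely often, these facts contradict each other. Like the original proof, ours gives no explicit rate of convergence. Determining how the number of learning trials depends on $d$, $\gamma$ and $T$ is a natural next step.

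## Appendix A. Detailed Pseudocode

Bulitko and Lee (2006) base their proofs on the pseudocode in their Figure 20. Our Figure 1 is the same algorithm, as follows.

Their set $G$ lists the levels $k\le d$ that contain a goal. Thus $G=\emptyset$ exactly when $n(s)>d$, and otherwise $\min G=n(s)$. The two cases of their line 14 therefore combine into our line 3.

Their line 23 selects the destination given by our line 4. Its minimizing level index is read as the best state on that level. Their lines 15–20 are our line 5, and the rest of their lines 21–27 is our line 6.

Their line 6 stops the lookahead at the first empty level. This affects neither $h'$ nor $y$, because all levels up to $n(s)$, and all levels up to any level containing a goal, are nonempty.

## Appendix B. Theorem Proofs

**Theorem 5.1 (Completeness and convergence)**

**Proof.** Run the trials one after another, allowing for the possibility that one of them never ends. Each value $h(s)$ is nondecreasing, so it has a limit $H(s)\le\infty$. Let $U$ be the set of states updated infinitely often. Suppose that $U\ne\emptyset$, and put $L=\min_{s\in U}H(s)$.

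*$L$ is finite.* Choose $s\in U$ with $n=n(s)$ least, and let $s,x_1,\dots,x_n$ be a path to a goal. By minimality, each $x_k$ lies in $S(s,k)$ and outside $U$, so $H(x_k)$ is finite. By line 3, every value written at $s$ is at most $\max_{1\le k\le n}\bigl(\gamma\operatorname{dist}(s,x_k)+H(x_k)\bigr)$. Hence $L\le H(s)<\infty$.

*$L$ cannot be finite.* Now choose $s\in U$ with $H(s)=L$. Each update at $s$ writes $\gamma\operatorname{dist}(s,x)+h(x)$ for some $x\ne s$, and one such $x$ is used infinitely often. The values written increase strictly, so $h(x)$ changes infinitely often and $x\in U$. Taking limits along these updates gives the contradiction

$$L=\gamma\operatorname{dist}(s,x)+H(x)>L.$$

So $U$ is empty and, as $S$ is finite, the updates stop. From then on every iteration advances, and by (4.1) it leads to a state of smaller value. Hence every trial ends, and some trial has no updates. That trial leaves $h$ as it found it, and line 1 resets everything else. With fixed or systematic tie-breaking it is therefore repeated forever. $\square$

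**Theorem 5.2 (Suboptimality)**

**Proof.** The admissibility step and part (a) follow the arguments of Bulitko and Lee (2006).

Suppose that $h\le h^*$ before an update at $s$. Along a cheapest path from $s$ to $S_g$, the quantity $\|s,\cdot\|$ starts at $0$, grows by at most one per action, and ends at $n(s)$ or more. The path thus meets each level used in line 3, at a state $x$ with

$$f_s(x)\le\operatorname{dist}(s,x)+h^*(x)=h^*(s).$$

So $h'\le h^*(s)$, and by induction $h\le h^*$ at all times.

(a) On the final trial $h$ is constant and every iteration advances. Summing the first inequality of (4.1) shows that $\gamma$ times the cost of the trial is at most $h(s_0)\le h^*(s_0)$.

(b) With pruning, the route starts at $s_0$ and has no repeated states. Let $u(b)\ge0$ be the part of $u$ contributed by iterations at $b$ during the current trial. We claim that, between iterations, consecutive states $a,b$ of the route satisfy

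$$\gamma\operatorname{dist}(a,b)+h(b)-u(b)\le h(a). \tag{B.1}$$

By (4.1), this holds when $b$ is appended. Afterwards $h(a)$ cannot fall. The difference $h(b)-u(b)$ changes only when the agent backtracks from $b$, which removes $b$ from the route. Backtracking and pruning only truncate the route, so they create no new pairs. This proves the claim.

Now sum (B.1) over the route at the end of the trial. Its states are distinct and its last state is a goal, so $\gamma$ times its cost is at most $h(s_0)+u\le h^*(s_0)+T$. $\square$

**Proposition 5.3 (Learning on the second trial)**

**Proof.** Take two-way edges $s_0p$, $s_0q$, $pq$, $pr$ and $rv$ of cost $2$, and a two-way edge $vg$ of cost $4$. The only goal is $g$. The following initial heuristic is admissible.

| | $s_0$ | $p$ | $q$ | $r$ | $v$ | $g$ |
|---|---|---|---|---|---|---|
| $h_0$ | 5 | 8 | 0 | 3 | 0 | 0 |
| $h^*$ | 10 | 8 | 10 | 6 | 4 | 0 |

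LRTS$(2,\tfrac12,0)$ runs as follows, with no ties.

| Trial | $s$ | $h(s)$ | Least $f_s$ on level 1 | Least $f_s$ on level 2 | Outcome |
|---|---|---|---|---|---|
| 1 | $s_0$ | 5 | 1 | 5 | advance to $r$ |
| 1 | $r$ | 3 | 1 | 2 | advance to $q$ |
| 1 | $q$ | 0 | 6 | 5 | set $h(q)=6$, backtrack to $r$ |
| 1 | $r$ | 3 | 1 | 3 | advance to $g$ |
| 2 | $s_0$ | 5 | 7 | 5 | set $h(s_0)=7$ |

The last row is an update on the second trial. $\square$
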